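# How hard is it to watch the counters of a flat affine system with the finite monoid property?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For flat affine counter systems with the finite monoid property, Iosif and Sangnier showed that the existence of a run satisfying a Past LTL formula over control states is decidable in $\Sigma_2^P$. We determine the complexity of this problem when the specification may also test linear inequalities on the counters. The dimension is part of the input and integers are written in binary. The problem becomes (1) $\Sigma_{d+2}^P$-complete for Past LTL with at most $d$ nested until or since operators, (2) PSPACE-complete for full Past LTL, First Order Logic, Extended Temporal Logic and Büchi automata, and (3) NEXPTIME-complete for the linear $\mu$-calculus, alternating Büchi automata and Büchi pushdown automata. The last three problems are in PSPACE if tests are forbidden or if all updates are translations. All lower bounds use a single sign test on one counter.

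## 1 Introduction

Counter systems model programs whose data consist of finitely many integers. Two counters suffice to simulate a Turing machine [15], so exact verification requires restrictions. A classical one is *flatness*, which forbids nested cycles. The reachability set of a flat system with affine updates is definable in Presburger arithmetic whenever the update matrices generate a *finite monoid* [2, 8]. This condition allows counters to be reset, transferred and permuted.

The complexity of linear-time model checking is well understood for flat systems whose updates are translations. Demri, Dhar and Sangnier showed it to be NP-complete for Past LTL and Büchi automata, and PSPACE-complete for First Order Logic and the linear $\mu$-calculus [5, 6]. Their specifications may contain linear tests on the counters, as in $\mathsf G(x_1\le x_2)$.

Iosif and Sangnier [13] passed from translations to finite monoids, and obtained the bounds $\Sigma_2^P$ for Past LTL and PSPACE for First Order Logic. Their specifications, however, see only control states. With tests, the only result we know for these systems is decidability, through an exponential reduction to Presburger arithmetic [7].

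In this work we ask what happens when tests and finite monoids are combined. Each costs little on its own, but together they can cost a full exponential. Every nested until adds exactly one level of the polynomial hierarchy, and the linear $\mu$-calculus rises from PSPACE to NEXPTIME. There is even a *fixed* deterministic one-counter specification for which the problem is in NP on translating systems and NEXPTIME-complete on systems with a finite monoid. We give matching bounds for all the specification languages of [5, 6].

The reason is that a permutation can rotate *unbounded* values. Seen through a test, one cycle then goes through exponentially many phases of unbounded length, as two nested cycles would. The upper bounds rest on the fact that the lengths of these phases are affine functions of only polynomially many parameters.

Several ingredients come from earlier work. Rotations of prime length appear in [13], and the use of one period per clause goes back to Stockmeyer and Meyer [19]. Reading an exponentially long word with a fixed automaton is the method of leaf languages [4, 11], and Markey and Schnoebelen [14] studied LTL on compressed paths. Storing a truth assignment in the prime divisors of one integer was used for non-flat parametric one-counter automata in [9], and we follow the variant of Haase [10]. Our patterns adapt the constrained path schemas of [5].

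## 2 Counter Systems and Specifications with Tests

We write $[a,b]$ for an interval of integers. Integers are encoded in binary and matrices are written in full. The size of an instance is denoted by $s$. An integer or a vector is *small* if it is bounded in absolute value by $2^{\mathrm{poly}(s)}$, for a polynomial independent of the instance.

### 2.1 Counter systems

An *affine counter system* $S$ of dimension $n$ has finitely many control states, labeled by sets of propositions, and counters $\mathbf x=(x_1,\dots,x_n)$ ranging over $\mathbb Z$. Each of its finitely many *rules* has a source state, a target state, a *guard* and an *update*. A guard is a conjunction of linear inequalities. An update is a map $\mathbf x\mapsto A\mathbf x+\mathbf b$ with integer coefficients. A *run* is an infinite sequence of configurations linked by rules, each fired when its guard holds.

The system is *flat* if every state lies on at most one simple cycle. It has the *finite monoid property* if its matrices $A$ generate a finite monoid. We write $\mathsf{AS}_{\rm fm}$ for the class of flat systems with this property. The subclass $\mathsf{TS}_{\rm f}$ consists of the *translating* systems, in which every $A$ is the identity.

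**Example 1.** Take counters $k,a_0,a_1,b_0,b_1,b_2$, initially zero. A first loop adds $(1,2)$ to $(a_0,a_1)$ and $(0,2,4)$ to $(b_0,b_1,b_2)$, and is taken $\kappa$ times. A second loop increments $k$ and rotates both tuples to the left. Along the second loop,
$$a_0+b_0=\kappa\,\bigl(1+(k\bmod 2)+2\,(k\bmod 3)\bigr).$$
The truth values of the test $k<a_0+b_0$ follow a periodic pattern that changes at each of $k=\kappa,2\kappa,\dots,6\kappa$. Along a translating self-loop, a test changes its value at most once. ∎

### 2.2 Decision problems

A *test* is a linear inequality on the counters, with integer coefficients. An *atom* is a proposition or a test. A specification over a finite set $\Theta$ of atoms defines a set of infinite words over $2^\Theta$. The *trace* of a run lists the atoms that hold at each position. We consider the following specification languages.

- **PLTL** has the operators $\mathsf X,\mathsf F,\mathsf U$ and their past versions $\mathsf X^{-1},\mathsf F^{-1},\mathsf S$, with $\mathsf G=\neg\mathsf F\neg$. The *until depth* of a formula is the nesting depth of $\mathsf U$ and $\mathsf S$; the unary operators are not counted. $\mathrm{PLTL}_d$ is the fragment of until depth at most $d$, and LTL is the future fragment.
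- **FO** is first-order logic on positions, with the order $<$ and a unary predicate for each atom.
- **ETL** has the Boolean connectives and, for each nondeterministic finite automaton $\mathcal N$ over $[1,k]$, a connective $\mathcal N(\phi_1,\dots,\phi_k)$. It holds at position $i$ if $\mathcal N$ accepts a word $l_0\cdots l_{r-1}$ such that each $\phi_{l_j}$ holds at $i+j$.
- **$\mu$TL** is the linear $\mu$-calculus, built from $\mathsf X$, Boolean connectives and fixpoints [20].
- **BA**, **ABA** and **PDA** are nondeterministic, alternating and pushdown Büchi automata. They read one letter per step, and letters are described by Boolean combinations of atoms.

The problem $\mathrm{MC}(\mathcal L)$ takes a system $S\in\mathsf{AS}_{\rm fm}$, a configuration $\gamma_0$ and a specification in $\mathcal L$. It asks whether the trace of *some* run from $\gamma_0$ satisfies the specification.

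| | $\mathsf{TS}_{\rm f}$ with tests | $\mathsf{AS}_{\rm fm}$ without tests | $\mathsf{AS}_{\rm fm}$ with tests |
|---|---|---|---|
| $\mathrm{PLTL}_d$ | NP [6] | $\Sigma_2^P$ [13] | **$\Sigma_{d+2}^P$-complete** |
| PLTL | NP [6] | $\Sigma_2^P$ [13] | **PSPACE-complete** |
| BA | NP [5] | $\Sigma_2^P$ (Prop. 1) | **PSPACE-complete** |
| FO | PSPACE [5] | PSPACE [13] | **PSPACE-complete** |
| ETL | PSPACE [5] | PSPACE (Thm. 3) | **PSPACE-complete** |
| $\mu$TL, ABA | PSPACE [5] | PSPACE (Prop. 1) | **NEXPTIME-complete** |
| PDA | NP (Lemma 9) | $\Sigma_2^P$ (Prop. 1) | **NEXPTIME-complete** |

**Table 1.** Upper bounds for each feature alone, and the results of this paper for both together. In [5, 6] the counters range over $\mathbb N$.

## 3 Hardness Results

All lower bounds use one construction, which makes a flat system print a word described by a circuit. Let $\Sigma$ be a finite alphabet and let $\#\notin\Sigma$. We regard each $a\in\Sigma\cup\{\#\}$ as a proposition, write $\theta$ for the test $x_1\ge0$, and put
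$$\langle a\rangle \;=\; a\wedge\theta\wedge\mathsf X\theta\wedge\mathsf{XX}\theta .$$
A run *prints* $a$ at the positions where $\langle a\rangle$ holds.

Consider a circuit that maps $b\in\{0,1\}^m$ and $j\in[0,2^m-1]$ to a letter $a_{b,j}\in\Sigma$ and a number $r_{b,j}\in[1,2^m]$. From it we obtain a NAND circuit $C$ with three $m$-bit inputs $b,j,i$. For each $a\in\Sigma$, a gate $o_a$ of $C$ is true iff $a=a_{b,j}$ and $i<r_{b,j}$. We give each node $\nu$ of $C$, input or gate, its own prime $p_\nu$, using the first primes, and put $L=\prod_\nu p_\nu$. An integer $k$ assigns to $\nu$ the *value* $k\bmod p_\nu$.

A *wheel* of length $\ell$ is a tuple of $\ell$ counters, numbered from $0$, that is rotated to the left. After $k$ rotations, cell $0$ holds the initial content of cell $k\bmod\ell$. A condition on the values of at most three nodes has polynomial period in $k$. A suitably loaded wheel therefore shows $1$ when the condition fails and $0$ otherwise.

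Suppose that $b\in\{0,1\}^m$ and $\kappa\ge1$ have been guessed. After $k$ rotations, the following quantities are linear forms in the counters.

- $E_a(k)$, for $a\in\Sigma$, counts the failures among these conditions: each input of $C$ has value $0$ or $1$; each input bit of $b$ has the guessed value; each gate and its arguments have Boolean values consistent with NAND; and $o_a$ has value $1$.
- $E_\#(k)$ counts the nodes with nonzero value.
- $\kappa J(k)$, where $J(k)$ is the sum of $2^l$ over those input bits $j_l$ of $j$ that have value $1$. For each $l$ we use a wheel of length $p_{j_l}$, loaded with $\kappa$ in cell $1$ and $0$ elsewhere.

Two further counters hold $k$ and $\kappa$, and $x_1$ serves only as a display. With each $a\in\Sigma$ we associate the three affine forms
$$-E_a(k),\qquad k-L\kappa J(k),\qquad L\kappa J(k)+L\kappa-1-k, \tag{1}$$
and with $\#$ the three forms $-E_\#(k),0,0$.

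The system begins with $m$ pairs of parallel rules, which guess $b$ and load its wheels. A translating self-loop then raises $\kappa$ and its copies from their initial value $1$. Next comes a state labeled $\mathsf{start}$, followed by the *head* of the *main cycle*.

After the head, the main cycle has three consecutive states for each letter, with $\#$ first. The first of the three is labeled by the letter, and the rules entering them assign its three forms to $x_1$ in turn. The rule returning to the head rotates all wheels and increments $k$, which is initially $0$. At the head, the system stays in the cycle if $k<2^mL\kappa$. Otherwise it moves to a state labeled $\mathsf{end}$, where it loops forever.

**Lemma 1.** *This system belongs to $\mathsf{AS}_{\rm fm}$, has three simple cycles, and is built in polynomial time. Its runs visiting $\mathsf{start}$ correspond to the pairs $(b,\kappa)$ with $\kappa\ge1$. Each of them reaches $\mathsf{end}$ and prints*
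$$\prod_{j=0}^{2^m-1}\bigl(\#\,a_{b,j}^{\,r_{b,j}}\bigr)^{\kappa}.$$
*Deleting the first self-loop leaves exactly the runs with $\kappa=1$.*

With $\kappa=1$, the system can print the truth table of a circuit. A nested until then evaluates one block of quantifiers.

**Lemma 2.** *The following hold with $\theta$ as the only test.*
1. *For each $d\ge0$, model checking is $\Sigma_{d+2}^P$-hard for a fixed LTL formula of until depth $d$.*
2. *$\mathrm{MC}(\mathrm{LTL})$ is PSPACE-hard.*
3. *Model checking is PSPACE-hard for a fixed Büchi automaton.*

When $\kappa$ is free, the specification sees it exponentially many times and can compute a different residue each time. We capture this by the following problem, called Div. Its input is a circuit that maps each $j\in[0,2^m-1]$ to a literal "$q_j\mid\kappa$" or "$q_j\nmid\kappa$", with $q_j\in[1,2^m]$. The literals $4l,\dots,4l+3$ form the $l$-th clause. The question is whether some $\kappa\ge1$ satisfies all clauses.

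**Lemma 3** (after [9, 10])**.** *Div is NEXPTIME-hard.*

**Lemma 4.** *With $\theta$ as the only test, model checking is NEXPTIME-hard for a fixed deterministic one-counter Büchi automaton, for $\mu$TL, and for ABA.*

The reductions preserve $\kappa$. Applied to the clauses "$q\mid\kappa$" for all $q\le 2^{m-2}$, they give positive instances of size polynomial in $m$ in which every witness iterates a nonterminal cycle $2^{2^{\Omega(m)}}$ times. The exponential bound on iterations from [13] thus fails for these specifications.

## 4 Bounding the Iterations in the Presence of Tests

We fix $S\in\mathsf{AS}_{\rm fm}$ of dimension $n$, a configuration $\gamma_0$ and a set of atoms. By an *inequality* we mean a test or a conjunct of a guard. Let $\beta=1$ if $S$ is translating, and $\beta=(2n^2)!$ otherwise. This number is small, and the matrix $A$ of every cycle satisfies $A^{n+\beta}=A^n$ (Lemma 10 in Appendix B).

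The rules fired along a run form a word $u_0c_1^{m_1}u_1\cdots c_N^{m_N}u_Nc_{N+1}^\omega$, where the paths $u_i$ and the simple cycles $c_i$ have polynomial total length [6]. We merge every factor with $m_i<n$ into the adjacent paths. For the remaining ones, we write $m_i=r_i+n+\beta z_i$ with $0\le r_i<\beta$. The word becomes
$$\pi_0\,\sigma_1^{z_1}\,\pi_1\cdots\sigma_N^{z_N}\,\pi_N\,\sigma_{N+1}^{\omega},\qquad \sigma_i=c_i^{\beta},\quad \pi_{i-1}\text{ ends with }c_i^{\,n}. \tag{2}$$

We call the sequence of the $\pi_i$ and $\sigma_i$ a *frame*. It has length at most $\beta\cdot\mathrm{poly}(s)$ and a description of polynomial size. For $\mathbf z\in\mathbb N^N$, let $\rho(\mathbf z)$ be the sequence of configurations obtained by following (2) from $\gamma_0$ without checking guards.

**Lemma 5.** *Fix a frame and an inequality.*
1. *At a given position of $\pi_i$, the inequality holds in $\rho(\mathbf z)$ iff $0\le\lambda(\mathbf z)$.*
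2. *At offset $r$ in copy number $h\ge0$ of $\sigma_i$, it holds iff $a\cdot h\le\lambda(\mathbf z)$.*

*Here $\lambda$ is an affine form with small integer coefficients, and the slope $a$ is a small integer. Both are independent of $h$ and $\mathbf z$, and are computable in polynomial time. The slope depends on $r$ only modulo $|c_i|$.*

There may be exponentially many forms $\lambda$, but there are only polynomially many slopes. Hence the product $D$ of the distinct nonzero absolute values of the slopes is small. Once $\mathbf z$ is fixed modulo $D$, the copy at which an inequality changes its value is an affine function of the remaining parameters.

A *pattern* consists of a frame, a vector $\mathbf z^0\in[0,D-1]^N$, a system $\Gamma$ of linear inequalities in $\mathbf y\in\mathbb N^N$, and an expression
$$v_1^{\ell_1(\mathbf y)}\cdots v_K^{\ell_K(\mathbf y)}\,v_{K+1}^{\omega}, \tag{3}$$
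where the $v_j$ are finite words and the $\ell_j$ are affine forms.

**Lemma 6.** *There is a nondeterministic algorithm, running in time polynomial in $s$ and $\beta$, whose outputs are patterns with the following properties.*
1. *The coefficients of $\Gamma$ and of the $\ell_j$ are small integers.*
2. *If $\mathbf y$ satisfies $\Gamma$, then $\rho(\mathbf z^0+D\mathbf y)$ is a run with trace (3).*
3. *Every run from $\gamma_0$ arises in this way from some output.*

A pattern may be too large to store, but a single sequence $\rho(\mathbf z)$ is easy to inspect.

**Lemma 7.** *From a frame and $\mathbf z$, one can compute in polynomial time numbers $U,V\ge1$ such that the rules and the truth values of all inequalities along $\rho(\mathbf z)$ are $V$-periodic from position $U$. The configuration at any position given in binary is computable in polynomial time. In particular, deciding whether $\rho(\mathbf z)$ is a run is in coNP.*

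We shall use the following bound, which does not depend on the number of inequalities.

**Fact** [18, Theorem 17.1]**.** *If an integer system $M\mathbf y\le\mathbf b$ in $N$ variables has an integer solution, it has one with $\|\mathbf y\|_\infty\le(N+1)\Delta$, where $\Delta$ is the largest absolute value of a subdeterminant of $[M\;\mathbf b]$.*

For $t,e\ge1$, call a specification *$(t,e)$-periodic* if it does not distinguish $uv^tw$ from $uv^{t+e}w$, for any finite words $u,v$ and infinite word $w$.

**Theorem 1.** *Let $S\in\mathsf{AS}_{\rm fm}$. If a $(t,e)$-periodic specification with tests is satisfied by a run from $\gamma_0$, then it is satisfied by a run $\rho(\mathbf z)$ with $\|\mathbf z\|_\infty\le t\cdot e\cdot2^{\mathrm{poly}(s)}$.*

**Lemma 8.** *Every specification in PLTL, FO, BA or ETL is $(t,e)$-periodic for some small $t$ and $e$.*

## 5 The Complexities of Model Checking with Tests

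### 5.1 Until Depth $d$ is $\Sigma_{d+2}^P$-complete

By Theorem 1 and Lemma 8, a witness can be guessed in polynomial time. A subformula $\mathsf F\psi$ or $\mathsf F^{-1}\psi$ changes its value at most once, and the position of that change can be guessed too. Each level of $\mathsf U$ or $\mathsf S$ is evaluated by binary search with one more oracle.

**Theorem 2.** *For every $d\ge0$, $\mathrm{MC}(\mathrm{PLTL}_d)$ is $\Sigma_{d+2}^P$-complete. Hardness holds for a fixed formula.*

The bound of [13] therefore survives the addition of tests for the unary operators. It fails at until depth one, unless the polynomial hierarchy collapses.

### 5.2 PLTL, FO, ETL and Büchi Automata are PSPACE-complete

These languages also have small witnesses, and Lemma 7 lets us evaluate a specification without writing the trace down.

**Theorem 3.** *$\mathrm{MC}(\mathrm{PLTL})$, $\mathrm{MC}(\mathrm{FO})$, $\mathrm{MC}(\mathrm{ETL})$ and $\mathrm{MC}(\mathrm{BA})$ are PSPACE-complete.*

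### 5.3 $\mu$TL, Alternating and Pushdown Automata are NEXPTIME-complete

For the remaining languages we guess a whole pattern.

**Lemma 9.** *$\mathrm{MC}(\mathrm{PDA})$ is decidable in nondeterministic time polynomial in $s$ and $\beta$. In particular, it is in NP for translating systems and in every fixed dimension.*

Every $\mu$TL formula or ABA has an equivalent Büchi automaton whose states have polynomial size, and whose transitions, initial states and accepting states are recognizable in polynomial space ([16, 20]; see [5, Section 5]). Lemma 9 can be applied to this automaton.

**Theorem 4.** *$\mathrm{MC}(\mu\mathrm{TL})$, $\mathrm{MC}(\mathrm{ABA})$ and $\mathrm{MC}(\mathrm{PDA})$ are NEXPTIME-complete. The last is already hard for a fixed deterministic one-counter automaton.*

Since $\mathrm{NP}\ne\mathrm{NEXPTIME}$, model checking this fixed automaton on $\mathsf{AS}_{\rm fm}$ has no polynomial-time many-one reduction to the same problem on $\mathsf{TS}_{\rm f}$. The last result shows that the tests are responsible for the increase in Theorem 4.

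**Proposition 1.** *For specifications without tests, $\mathrm{MC}(\mathrm{PDA})$ and $\mathrm{MC}(\mathrm{BA})$ are in $\Sigma_2^P$, and $\mathrm{MC}(\mu\mathrm{TL})$ and $\mathrm{MC}(\mathrm{ABA})$ are in PSPACE.*

## A Proofs of the Main Results

### A.1 Proof of Lemma 1

The primes $p_\nu$ are polynomially bounded. Each wheel has as its length a product of at most three of them, and $L$ has polynomially many bits. The construction is thus polynomial. The system is flat, since its three cycles are disjoint.

Let $P$ be the permutation that rotates the wheels. Every update matrix acts as a power of $P$ on the counters other than $x_1$. Its first row is either $(1,\mathbf 0)$ or $(0,\mathbf cP^l)$, where $\mathbf c$ is the linear part of a displayed form. The matrices of this shape form a finite set that is closed under products.

A run visiting $\mathsf{start}$ is determined by $(b,\kappa)$, and makes $2^mL\kappa$ iterations of the main cycle. Fix $g\in[0,2^m\kappa-1]$, put $j=\lfloor g/\kappa\rfloor$, and consider the iterations $k\in[gL,(g+1)L-1]$. The letter $\#$ is printed only for $k=gL$, before any other letter of that iteration.

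The last two forms in (1) are both nonnegative iff $J(k)=j$. In that case, $E_a(k)=0$ iff the values assigned by $k$ are those of the nodes of $C$ on some input $(b,j,i)$ that makes $o_a$ true. By the Chinese remainder theorem, each such $i$ corresponds to exactly one $k$ in the interval. These $L$ iterations therefore print $\#a_{b,j}^{r_{b,j}}$. Each $j$ arises from $\kappa$ consecutive values of $g$. ∎

### A.2 Proof of Lemma 2

We use Lemma 1 with the first self-loop deleted and all $r_{b,j}=1$.

(1) Consider a formula $\exists b\,\forall J_d\,\exists J_{d-1}\cdots Q J_0.\,\Psi$ with $d+2$ alternating blocks of bits, where $\Psi$ is a Boolean circuit. Its validity problem is $\Sigma_{d+2}^P$-complete. Let $j$ be the number with binary expansion $J_d\cdots J_0$. By padding, $b$ and $j$ have the same number $m$ of bits.

For $l\in[0,d]$, an *$l$-interval* is a maximal set of numbers $j$ that agree on $J_d,\dots,J_l$. The letter $a_{b,j}$ records the value of $\Psi(b,j)$, the largest $l$ for which $j$ is first in its $l$-interval, and the largest $l$ for which it is last. The alphabet has $2(d+1)^2$ letters.

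Disjunctions of formulae $\langle a\rangle$ give formulae $\psi_0$, $\mathit{first}_l$ and $\mathit{last}_l$. They state that a letter is printed which, respectively, records that $\Psi$ is true, begins an $l$-interval, or ends one. For $l\in[1,d]$, put
$$\psi_l=\begin{cases}(\neg\mathit{last}_l)\,\mathsf U\,(\mathit{first}_{l-1}\wedge\psi_{l-1})&\text{if }J_{l-1}\text{ is existential},\\ \neg\bigl((\neg\mathit{last}_l)\,\mathsf U\,(\mathit{first}_{l-1}\wedge\neg\psi_{l-1})\bigr)&\text{otherwise}.\end{cases}$$

From the beginning of an $l$-interval, the until ranges exactly over the beginnings of its $(l-1)$-intervals. By induction, $\psi_l$ holds there iff $\Psi$ is true after quantifying $J_{l-1},\dots,J_0$. The quantified formula is therefore valid iff some run satisfies $\mathsf G(\mathit{first}_d\to\psi_d)$. This specification has until depth $d$ and depends only on $d$.

(2) The construction is polynomial in $d$ as well, so it applies to arbitrary quantified Boolean formulae.

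(3) There is a regular language $R$ for which it is PSPACE-hard to decide whether a word of length $2^m$, given by a circuit, belongs to $R$ [4, 11]. Let the system print this word. A fixed automaton decodes the printed letters, discards $\#$, and checks membership in $R$ on reaching $\mathsf{end}$. ∎

*Remark.* The preprint of [13] derives $\Sigma_2^P$-hardness of reachability from $\exists^*\forall^*$ formulae in conjunctive normal form, whose validity is in fact in NP. The statement is nevertheless true. In the construction for $d=0$, let $a$ be the letter recording that $\Psi$ is false, and guard the main cycle by $E_a(k)\ge1$. Then $\mathsf{end}$ is reachable iff the formula is valid.

### A.3 Proof of Lemma 3

Satisfiability of a 3-CNF formula whose $2^g$ clauses are listed by a circuit is NEXPTIME-complete [17, Section 20.1]. Number its variables within $[2^g,2^{g+1}-1]$. Every interval $I_v=[v^3,(v+1)^3-1]$ with $v$ large enough contains a prime [12]. By padding, we may assume this for all variables $v$.

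For each clause, on variables $v_1,v_2,v_3$, and each triple of numbers $q_1,q_2,q_3<2^{3g+3}$, we produce one new clause. If every $q_l$ is a prime in $I_{v_l}$, we replace $v_l$ by "$q_l\mid\kappa$" and repeat one literal. Otherwise we take four copies of "$1\mid\kappa$". Primality is decidable in polynomial time [1], so a circuit listing these literals is computable in polynomial time.

Given a satisfying assignment, take for $\kappa$ the product of all primes in the intervals of the true variables. Conversely, given a solution $\kappa$, choose one prime in each $I_v$, and make $v$ true iff that prime divides $\kappa$. ∎

### A.4 Proof of Lemma 4

Given an instance of Div, we apply Lemma 1 with $m+1$ index bits to print
$$\prod_{j=0}^{2^m-1}(\#\,\mathtt u)^{\kappa}\,(\#\,\mathtt d_j^{\,q_j})^{\kappa}.$$
Here $\mathtt d_j$ is one of four letters, recording the sign of literal $j$ and whether it ends a clause.

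*One-counter automaton.* The automaton decodes the printed letters. It increments its counter on $\mathtt u$, and decrements it on $\mathtt d_j$ as long as it is positive. In the $j$-th factor, the counter returns to zero at the $\kappa$-th occurrence of $\mathtt d_j$. That occurrence is followed by $\#$, or ends the printed word, iff $q_j\mid\kappa$. The finite control can thus evaluate each literal and each clause. It enters an accepting sink at $\mathsf{end}$ if all clauses were true. This automaton does not depend on the instance.

*Linear $\mu$-calculus.* Consider a deterministic monitor that processes the iterations of the main cycle from the last to the first, receiving the letters printed in each. Ignoring $\#$, it sees $2^m$ blocks $\mathtt u^\kappa$. It stores the number of completed blocks, which determines $j$, and the length of the current block modulo $q_j$. It also stores a constant number of flags for detecting blocks and evaluating clauses.

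The monitor has $O(m)$ state bits, initially all zero, and its last state determines whether $\kappa$ is a solution. Using the circuit of the instance, we build in polynomial time a NAND circuit for one step of the monitor. Its output gates give the next state, and a gate $\mathit{acc}$ tells whether that state is accepting.

Number the gates $1,\dots,G$ so that the arguments of a gate are inputs or gates with larger numbers. Insert $G$ states labeled $\mathsf g_1,\dots,\mathsf g_G$, with identity updates, just after the head of the main cycle. Let $T$ be the new length of the cycle, and let $T_a>G$ be the distance from the head to the state labeled $a$. We represent an argument of gate $g$ by:

- $\mathsf X^{g'-g}Z$, if it is the gate $g'$;
- $\mathsf X^{T_a-g}\langle a\rangle$, if it is the input telling whether $a$ is printed;
- $\mathsf X^{T+g'-g}Z$, if it is a state bit whose next value is computed by the gate $g'$.

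All exponents are positive. With $\alpha_g,\alpha_g'$ representing the two arguments of $g$, let
$$\Phi(Z)=\bigvee_{g=1}^{G}\bigl(\mathsf g_g\wedge\neg(\alpha_g\wedge\alpha'_g)\bigr).$$

Take a run visiting $\mathsf{start}$. Whatever $Z$ is, $\Phi(Z)$ is false outside the finitely many gate positions, and its value at a position depends on $Z$ only at later positions. The same is true of $\Phi(\Phi(Z))$. By backward induction, each of the two maps has exactly one fixed point, and so they have the same one.

In this fixed point, $Z$ holds at gate position $g$ of iteration $k$ iff gate $g$ is true when the monitor processes iteration $k$. This is again a backward induction. In the last iteration, the state bits are read at $\mathsf{end}$ positions, where $Z$ is false, which matches the initial state of the monitor.

In $\Phi(\Phi(Z))$, each occurrence of $Z$ is under exactly two negations. Hence
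$$\mathsf F\bigl(\mathsf{start}\wedge\mathsf X^{1+\mathit{acc}}\,\mu Z.\Phi(\Phi(Z))\bigr)$$
is a $\mu$TL formula of polynomial size. It holds exactly on the runs that visit $\mathsf{start}$ with a solution $\kappa$.

*Alternating automata.* Push the negations of this formula down to the atoms. The result has only least fixpoints, and every variable occurs under $\mathsf X$. Its subformulae are then the states of an equivalent ABA, in which every branch is required to terminate. ∎

### A.5 Proof of Lemma 5

Let $f$ be the update of $c_i$, with matrix $A$, and put $\mathbf w_i=A^nf^\beta(\mathbf 0)$. As in [13], for every $\mathbf v$ we have
$$f^{n+\beta}(\mathbf v)-f^n(\mathbf v)=A^n\bigl(A^\beta\mathbf v+f^\beta(\mathbf 0)-\mathbf v\bigr)=\mathbf w_i .$$
Applying this to $f(\mathbf v)$ gives $\mathbf w_i=f(f^{n+\beta}(\mathbf v))-f(f^n(\mathbf v))=A\mathbf w_i$.

Let $\mathbf e_i(\mathbf z)$ be the valuation after $\pi_{i-1}$. Since $\pi_{i-1}$ ends with $c_i^n$, the valuation after $h$ copies of $\sigma_i$ is $\mathbf e_i(\mathbf z)+h\mathbf w_i$. Let $f_r$, with matrix $B_r$, be the update of the first $r$ rules of $\sigma_i$. At offset $r$ of copy $h$, the valuation is
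$$f_r(\mathbf e_i(\mathbf z))+h\,B_r\mathbf w_i .$$
Because $A\mathbf w_i=\mathbf w_i$, the vector $B_r\mathbf w_i$ depends only on $r\bmod|c_i|$.

The vectors $f_r(\mathbf e_i(\mathbf z))$, and the valuations inside the $\pi_i$, are obtained from the initial valuation by polynomially many maps. Each map is the update of a rule, a power of a cycle update with exponent at most $n+\beta$, or a translation by $z_l\mathbf w_l$. These vectors are therefore affine in $\mathbf z$. By Lemma 10, their coefficients are small and computable in polynomial time. It remains to substitute them into the inequality. ∎

### A.6 Proof of Lemma 6

The algorithm guesses a frame and $\mathbf z^0$, and substitutes $\mathbf z=\mathbf z^0+D\mathbf y$ into the forms $\lambda$ of Lemma 5. Every coefficient of $\mathbf y$ is then divisible by every nonzero slope. The condition $ah\le\lambda$ is equivalent to
$$h<\lfloor\lambda/a\rfloor+1\quad\text{if }a>0,\qquad h\ge\lceil\lambda/a\rceil\quad\text{if }a<0.$$
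Both right-hand sides are affine forms in $\mathbf y$ with small integer coefficients. The *cuts* of $\sigma_i$ are these forms, over all offsets and inequalities, together with $0$ and, if $i\le N$, the form $z_i$.

For each $i$, the algorithm guesses the order of the cuts of $\sigma_i$, including ties. It also guesses the truth value of every condition with slope zero, and of every inequality at every position of the $\pi_i$. The system $\Gamma$ states that all these guesses are correct.

Let $\tau<\tau'$ be consecutive cuts of $\sigma_i$ with $0\le\tau$ and, if $i\le N$, with $\tau'\le z_i$. All copies $h\in[\tau,\tau'-1]$ have the same truth values, which are determined by the guesses. They contribute a factor with exponent $\tau'-\tau\ge1$. The copies of $\sigma_{N+1}$ from its largest cut onwards contribute the factor $v_{K+1}^\omega$. Each $\pi_i$ contributes a factor with exponent $1$.

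The algorithm rejects if, in one of these factors, a rule is fired with a false guard. Otherwise it outputs the pattern, and properties (1) and (2) hold by construction. For (3), let the guesses be those that are true of the given run. There are at most $\beta\cdot\mathrm{poly}(s)$ cuts, and every $v_j$ has length at most $\beta\cdot\mathrm{poly}(s)$. This gives the time bound. ∎

### A.7 Proof of Lemma 7

All forms $\lambda$ of Lemma 5 satisfy $|\lambda(\mathbf z)|<H$, where $H=(1+\|\mathbf z\|_\infty)2^{\mathrm{poly}(s)}$ for a fixed polynomial. The truth of $ah\le\lambda(\mathbf z)$ is then constant for $h\ge H$. Take $V=|\sigma_{N+1}|$, and let $U$ be the position where copy $H$ of $\sigma_{N+1}$ begins.

A configuration is computed by composing polynomially many rule updates and powers of cycle updates, using Lemma 10. If some guard is violated, then one is violated before position $U+V$. ∎

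### A.8 Proof of Theorem 1

By Lemma 6, the given run comes from a pattern and a solution $\mathbf y^*$ of $\Gamma$. Extend $\Gamma$ by $\mathbf y\ge\mathbf 0$ and by one constraint for each $j$: the equation $\ell_j(\mathbf y)=\ell_j(\mathbf y^*)$ if $\ell_j(\mathbf y^*)<t$, and $\ell_j(\mathbf y)\ge t$ otherwise.

Let $\mathbf y^0\in[0,e-1]^N$ be the residue of $\mathbf y^*$ modulo $e$, and substitute $\mathbf y=\mathbf y^0+e\mathbf y'$. A constraint $\mathbf c\cdot\mathbf y\le c_0$ becomes
$$\mathbf c\cdot\mathbf y'\le\bigl\lfloor(c_0-\mathbf c\cdot\mathbf y^0)/e\bigr\rfloor .$$
The new system has an integer solution. Its matrix has small entries, and its right-hand sides are bounded by $t\,2^{\mathrm{poly}(s)}$ in absolute value. A subdeterminant has order at most $N+1$ and involves the right-hand column at most once. By the Fact, there is a solution with $\|\mathbf y'\|_\infty\le t\,2^{\mathrm{poly}(s)}$.

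The corresponding $\mathbf y$ satisfies $\Gamma$, so it defines a run, and $\mathbf z=\mathbf z^0+D\mathbf y$ obeys the stated bound. For each $j$, the exponents $\ell_j(\mathbf y)$ and $\ell_j(\mathbf y^*)$ are either equal, or both at least $t$ and congruent modulo $e$. Changing them one at a time preserves the specification. ∎

### A.9 Proof of Lemma 8

*FO and PLTL.* Sentences of quantifier height at most $q$, where $q\ge1$, do not distinguish $uv^Mw$ from $uv^{M+1}w$ when $M>2^{q+1}$ [5, Theorem 6]. They are thus $(2^{q+2},1)$-periodic. A PLTL formula has an equivalent FO sentence of linear size.

*BA.* Suppose that the automaton has $k$ states, and apply Lemma 11 to the relation "reading $v$ can lead from one state to the other". The automaton is $(2k^2,k!)$-periodic.

*ETL.* Add to each automaton in the formula a state $\top$, with unconditional edges to $\top$ from the final states and from $\top$ itself. Let $k$ bound the numbers of states. Call a state of a connective *true* on an infinite word if the connective, started in that state, holds on the word. The state $\top$ is always true.

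Let $T_l(w)$ consist of the first letter of $w$ and the true states of all connectives of nesting depth at most $l$. A state of a connective of depth $l$ is true on $aw$ iff it has an enabled edge to a state that is true on $w$. The enabled edges are determined by $T_{l-1}(aw)$. By induction, $T_l(aw)$ is a function of $a$ and $T_l(w)$.

We find $t_l,e_l$, independent of $v$ and $w$, such that $T_l(v^jw)$ is $e_l$-periodic in $j$ for $j\ge t_l$. Take $t_0=e_0=1$, and suppose that $t=t_{l-1}$ and $e=e_{l-1}$ are given. For a connective of depth $l$, the true states on $v^{t+(i+1)e}w$ are the preimage of those on $v^{t+ie}w$ under a relation that does not depend on $i\ge0$. By Lemma 11, we can take $t_l=t+2k^2e$ and $e_l=k!\,e$. These numbers remain small up to the depth of the formula. Finally, $T_l(uv^jw)$ is determined by $u$ and $T_l(v^jw)$. ∎

### A.10 Proof of Theorem 2

Hardness is Lemma 2(1). For the upper bound, let $\phi$ be the formula. We guess a frame and a small $\mathbf z$, which suffices by Theorem 1 and Lemma 8. We check with an NP oracle that $\rho(\mathbf z)$ is a run, and take $U,V$ from Lemma 7.

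If the arguments of an operator are $V$-periodic from some position, then its value is $V$-periodic at most $V$ positions later. This is immediate for the future operators and for $\mathsf X^{-1}$. For $\mathsf S$ and $\mathsf F^{-1}$, the value at the end of a period is a fixed monotone function of the value at the end of the preceding one, and a monotone function on $\{0,1\}$ is idempotent. All subformulae are thus $V$-periodic from $B=U+|\phi|V$.

Consequently, each subformula $\mathsf F\psi$ or $\mathsf F^{-1}\psi$ holds on an initial or a final segment of $\mathbb N$, and is constant from $B$ on. We guess these segments. Let $\hat\psi$ denote $\psi$ with its outermost subformulae of this kind replaced by the guessed sets. Whether or not the guesses are correct, every $\hat\psi$ is $V$-periodic from $B'=B+|\phi|V$.

We claim that, if $\psi$ has until depth at most $l$, then the value of $\hat\psi$ at a position $j$ is computable in $\Delta_{l+1}^P$. Atoms are evaluated by Lemma 7, and the Boolean and next operators need only polynomially many evaluations of their arguments. This settles $l=0$.

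For $\psi_1\mathsf U\psi_2$, we look for the least $j'\ge j$ at which $\hat\psi_2\vee\neg\hat\psi_1$ holds. The until is true iff $j'$ exists and $\hat\psi_2$ holds there. If $j'$ exists, it is below $\max(j,B')+V$. By induction, binary search finds it with a $\Sigma_l^P$ oracle. The case of $\mathsf S$ is symmetric, and the claim follows.

It remains to verify the guesses. For $\mathsf F\psi$, the guess $\mathbb N$ requires $\hat\psi$ to hold somewhere in $[B',B'+V]$. The guess $[0,a-1]$ requires $\hat\psi$ to fail throughout $[a,B'+V]$, and to hold at $a-1$ if $a>0$. For $\mathsf F^{-1}\psi$, the guessed segment must begin at the first position of $[0,B'+V]$ where $\hat\psi$ holds, and must be empty if there is none.

A $\Sigma_{d+1}^P$ oracle performs these checks. If they all succeed, the guesses are correct, by induction on subformulae. We then evaluate $\hat\phi$ at position $0$. The whole procedure is in $\Sigma_{d+2}^P$. ∎

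### A.11 Proof of Theorem 3

Hardness follows from Lemma 2, since LTL translates into FO and ETL in polynomial time. For the upper bounds, we guess a frame and a small $\mathbf z$, and check that $\rho(\mathbf z)$ is a run. By Lemma 7, its trace is $uv^\omega$, where $|u|=U$ and $|v|=V$ are small and every letter is computable in polynomial time.

For BA, we search for a reachable accepting cycle in the product of the automaton with the lasso of $U+V$ positions. For ETL, evaluating a connective is a reachability problem in a similar product, with recursive calls for the arguments. The recursion has linear depth. Both procedures use polynomial space, by Savitch's theorem.

For FO, and hence PLTL, let $q$ be the quantifier height and put $t=2^{q+2}$. Suppose that a subformula $\exists\mathsf z.\psi$ holds when its free variables denote positions below some $p\ge U$. We claim that its least witness is below $p+(t+3)V$.

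Otherwise, at least $t+1$ complete copies of $v$ lie between $p$ and the witness. Deleting one leaves the word unchanged and moves the witness back by $V$. If the positions of the free variables of $\psi$ are marked by fresh propositions, $\psi$ is expressed by a sentence of height at most $q$. By [5, Theorem 6], the deletion preserves its truth, which contradicts minimality.

All quantifiers can therefore be restricted to small positions, and recursive evaluation uses polynomial space. ∎

### A.12 Proofs of Lemma 9 and Theorem 4

For Lemma 9, guess a pattern using Lemma 6. By Lemma 12, the tuples of exponents for which (3) is accepted are defined by an existential Presburger formula $\chi$, computable in time polynomial in $s$ and $\beta$. It remains to check that
$$\Gamma(\mathbf y)\wedge\chi(\ell_1(\mathbf y),\dots,\ell_K(\mathbf y))$$
has a solution in $\mathbb N^N$. This takes nondeterministic time polynomial in the size of the formula.

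Since $\beta$ is small, $\mathrm{MC}(\mathrm{PDA})$ is in NEXPTIME. For $\mu$TL and ABA, first build the equivalent Büchi automaton in exponential time. This does not change $\beta$, so Lemma 9 again gives NEXPTIME. Hardness is Lemma 4. ∎

### A.13 Proof of Proposition 1

Take a witness run, with its pattern and its vector $\mathbf y$. In the absence of tests, all iterations of a cycle have the same trace.

For PDA and BA, apply Lemma 12 to the traces of the paths $u_i$ and the cycles $c_i$. This gives a formula of polynomial size in the numbers $m_i$, which are affine in $\mathbf y$ with small coefficients. Write its matrix as a positive Boolean combination of inequalities, and retain those that hold at a solution corresponding to the run.

Together with $\Gamma$, these inequalities form a system with polynomially many variables and small coefficients. By the Fact, it has a small solution. We guess the frame, $\mathbf z$ and the quantified variables, evaluate the formula, and check the guards with an NP oracle (Lemma 7).

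For $\mu$TL and ABA, the equivalent Büchi automaton has a small number $k$ of states. Fix an accepting computation on the run. For each $i$ with $z_i\ge2k^2$, Lemma 11 gives $e_i\le k$ such that $z_i$ can be replaced by any number that is at least $2k^2$ and congruent to it modulo $e_i$. The replacement does not change the states at the two ends of $\sigma_i^{z_i}$.

Now repeat the proof of Theorem 1 with $t=2k^2$, with $e=\prod_ie_i$, and with the forms $z_i$ in place of the $\ell_j$. Since $t$ and $e$ are small, we obtain an accepted run with small $\mathbf z$. It is checked in polynomial space as in Section A.11. ∎

## B Additional Technical Results

**Lemma 10.** *Let $f(\mathbf x)=A\mathbf x+\mathbf b$, where $A\in\mathbb Z^{n\times n}$ has finitely many powers. Then $A^{n+(2n^2)!}=A^n$, and $f^k$ is computable in time polynomial in the size of $f$ and in $\log k$.*

*Proof.* The minimal polynomial of $A$ has degree at most $n$ and divides some $X^a(X^{a'}-1)$ with $a'\ge1$. It is thus a power of $X$ times a product of distinct cyclotomic polynomials. The $q$-th cyclotomic polynomial has degree $\varphi(q)\ge\sqrt{q/2}$, so only indices $q\le2n^2$ occur. Hence the minimal polynomial divides $X^n(X^{(2n^2)!}-1)$.

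By Schur's theorem, $A$ is unitarily similar to $A_0+A_1$, with $A_0$ diagonal and $A_1$ strictly upper triangular. In the spectral norm, $\|A_0\|\le1$ and $\|A_1\|\le\|A\|+1$. Any product of these two matrices with at least $n$ factors $A_1$ vanishes. Therefore
$$\|A^k\|\le\sum_{j<n}\binom kj(\|A\|+1)^j .$$
The entries of $f^k$ thus have polynomially many bits, and repeated squaring takes polynomial time. ∎

**Lemma 11.** *Suppose that a directed graph with $k$ vertices has a walk of length $z\ge k$ from $p$ to $q$. Then there is $e\in[1,k]$ such that it has a walk from $p$ to $q$ of every length $z'\ge2k^2$ with $z'\equiv z\pmod e$. In particular, its edge relation $R$ satisfies $R^{2k^2}=R^{2k^2+k!}$.*

*Proof.* The walk visits a vertex lying on a cycle of some length $e\le k$. Shorten the parts before and after this vertex to fewer than $ke$ edges each, preserving their lengths modulo $e$. Then insert the cycle as often as needed. ∎

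**Lemma 12.** *Given a Büchi pushdown automaton and words $v_1,\dots,v_{K+1}$, the last nonempty, one can compute in polynomial time an existential Presburger formula defining the tuples $(k_1,\dots,k_K)$ for which $v_1^{k_1}\cdots v_K^{k_K}v_{K+1}^\omega$ is accepted.*

*Proof.* The configurations from which $v_{K+1}^\omega$ is accepted are recognized by a finite automaton computable in polynomial time [3]. Build a pushdown automaton on finite words in $b_1^*\cdots b_K^*$, for fresh letters $b_j$. On reading $b_j$, it simulates the given automaton on $v_j$. At the end, it empties its stack while running the finite automaton. The required set is the Parikh image of its language. Convert this automaton into a context-free grammar. An existential formula for the Parikh image of a grammar is computable in polynomial time [21]. ∎
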